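\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\REC}{REC}

\title{Perron vectors and survival probabilities of Markovian Binary Trees from polylogarithmically many two-sided products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many evaluations of the bilinear form are needed to solve the quadratic vector equation of a Markovian Binary Tree with $n$ types. Given a lower bound $\mu>0$ on the survival probabilities, a randomized algorithm computes all of them with relative error $\eps$ from $O(\log^9(n/(\mu\eps)))$ evaluations of the form and of its transposes. The main step is a linear result: a system with a nonsingular M-matrix of condition number at most $\kappa$, not necessarily symmetric, can be solved from a number of products with the matrix and its transpose that is polylogarithmic in $n\kappa/\eps$. Likewise, a Perron vector with backward error $\eps$ requires a number of such products that is polylogarithmic in $n/\eps$, whatever the spectral gap. Arithmetic is exact, and the additional work is polynomial.
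\end{abstract}

\section{Introduction}
The subject of this paper is the cost of solving the quadratic vector equation
\begin{equation}\label{qve}
x=a+b(x,x),
\end{equation}
in which the vector $a\in\R^n$ and the bilinear form $b:\R^n\times\R^n\to\R^n$ have nonnegative coefficients, and $a+b(e,e)=e$ for $e=(1,\dots,1)^T$. Its minimal nonnegative solution $x^\ast$ gives the extinction probabilities of a Markovian Binary Tree (MBT) with $n$ types, and $y^\ast=e-x^\ast$ gives the survival probabilities.

The functional iterations of \cite{BKT,HLR11} converge linearly, and they become very slow when the spectral radius of $R=b(e,\cdot)+b(\cdot,e)$ approaches one. Newton's method \cite{HLR08} needs a number of steps that is only logarithmic in the smallest survival probability \cite{ESY}, but each step is a linear system with an ill-conditioned, nonsymmetric M-matrix. Meini and Poloni \cite{MP} introduced an iteration that speeds up near criticality, and whose steps are Perron vector computations; see also \cite{BMP}. They left open how these vectors should be computed in large problems, and pointed out that the comparison between the methods depends on the answer.

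A count of outer steps thus hides the main cost. We count instead the \emph{evaluations} of $b$ and of its transposes on vectors, which is the usual measure for matrix-free methods. There are two obvious ways to carry out a Newton or a Perron step in this model. One may form the matrix, which takes $n$ matrix-vector products. Or one may use a Krylov method, whose worst-case number of products grows like a power of the condition number, or of the inverse spectral gap. For matrices without sign structure these costs are essentially unavoidable, even for randomized algorithms \cite{SER,BHSW}.

We show that nonnegativity reduces them exponentially. With randomization and exact arithmetic, and for a fixed probability of failure, we obtain the following bounds.
\begin{itemize}
\item A linear system with a nonsingular M-matrix $A$, where $\norm A\le1$ and $\norm{A^{-1}}\le\kappa$, is solved with accuracy $\eps$ from $O(\log^8(n\kappa/\eps))$ products with $A$ and $A^T$ (Theorem~\ref{thm:mmatrix}).
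\item A Perron vector of a nonnegative matrix with row sums at most one is found with backward error $\eps$ from $O(\log^9(n/\eps))$ products with the matrix and its transpose (Theorem~\ref{thm:perron}).
\item If it is known that $y^\ast\ge\mu e$ with $\mu>0$, then $y^\ast$ is found with componentwise relative error $\eps$ from $O(\log^9(n/(\mu\eps)))$ evaluations (Theorem~\ref{thm:mbt}).
\end{itemize}
No sparsity, low rank, reversibility or bound on mixing times is assumed. The algorithm for \eqref{qve} receives only $n$ times a polylogarithmic factor real numbers, although $b$ has $n^3$ coefficients.

The closest earlier result is due to Jambulapati, Shiragur and Sidford \cite{JSS}; see also \cite{JLMSST}. They recover a spectral approximation of a \emph{symmetric} diagonally dominant matrix from polylogarithmically many products, and they also treat symmetric M-matrices. For nonsymmetric M-matrices and Perron vectors there are algorithms running in nearly linear time \cite{CKKPPRS,AJSS}, but they sparsify the matrix, and for this they read its entries. We are not aware of an earlier bound on the number of products, for general M-matrices, that is subpolynomial in both $n$ and $\kappa$.

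Our main tool is the matrix
\[
F_k=I-\frac12\sum_{j=1}^k4^{-j}\left((A+2^{-j}I)^{-1}+(A+2^{-j}I)^{-T}\right).
\]
After a diagonal scaling of $A$, it is a symmetric diagonally dominant M-matrix, and it preconditions $A+2^{-k-1}I$ with condition number $O(k)$, however far $A$ is from symmetric. Approximations of $F_0,\dots,F_k$ therefore let us multiply by $F_{k+1}$. The symmetric theory turns these products into an explicit approximation of $F_{k+1}$, and the process continues.

Section~\ref{assume} fixes the model of computation. Section~\ref{precond} establishes the properties of $F_k$. The algorithm is described in Section~\ref{algo} and analyzed in Section~\ref{analysis}. Section~\ref{appl} applies it to Perron vectors and to \eqref{qve}. Section~\ref{lower} contains two lower bounds, and Section~\ref{conclude} lists what remains open.

\section{Assumptions on the problem}\label{assume}
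The symbol $\le$ denotes the componentwise ordering, and $\preceq$ the positive semidefinite ordering. We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $e_i$ for the coordinate vectors, and $\sym A=(A+A^T)/2$. For $v>0$ we set $\norm x_v=\max_i\abs{x_i}/v_i$. Throughout, $n,\kappa\ge2$ and $0<\eps,\delta\le1/2$, where $\delta$ is the allowed probability of failure. All the constants in $O(\cdot)$ are absolute.

A Z-matrix has nonpositive off-diagonal entries. It is a nonsingular M-matrix if and only if it has a nonnegative inverse, or equivalently if it maps some positive vector to a positive vector. If $A$ is a nonsingular M-matrix and $A'\ge A$ is a Z-matrix, then $0\le (A')^{-1}\le A^{-1}$. We denote by $\D$ the cone of symmetric Z-matrices with nonnegative row sums. It consists of the nonnegative combinations of the matrices $d_hd_h^T$, where $d_h$ ranges over the $n(n+1)/2$ vectors $e_i$ and $e_i-e_j$, $i<j$.

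A \emph{product} with an unknown real matrix $A$ is a request for $Az$ or $A^Tz$, with $z$ chosen by the algorithm. An \emph{evaluation} of $b$ is a request for one of the vectors
\[
b(u,v),\qquad b(u,\cdot)^Tw,\qquad b(\cdot,v)^Tw .
\]
If $b(u,v)$ is computed by an arithmetic circuit, then the last two are computed by circuits larger by only a constant factor \cite{BS}. Our algorithms use exact real arithmetic, comparisons, square roots and Gaussian random numbers. Besides the requests, they perform a number of operations that is polynomial in $n$ and in the logarithms appearing in the statements.

Setting $x=e-y$ in \eqref{qve} gives the \emph{optimistic equation} of \cite{MP},
\begin{equation}\label{opt}
y=b(e,y)+b(y,e)-b(y,y).
\end{equation}
We measure closeness to criticality by a lower bound $\mu$ on the entries of $y^\ast$. It is related to $\rho=\rho(R)\le\norm R_\infty\le2$ as follows. Suppose that $\rho>1$ and $Ru=\rho u$ with $0<u\le e$, and let $t=2(1-1/\rho)\le1$. Since $b(u,u)\le Ru/2$, the vector $z=e-tu\ge0$ satisfies $a+b(z,z)\le z$. Hence $x^\ast\le z$, that is,
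\begin{equation}\label{mu}
y^\ast\ge2(1-1/\rho)\,u .
\end{equation}

\section{The symmetric preconditioner}\label{precond}
The first symmetric preconditioner that one would try for $A$ is $\sym A$, but it is not good enough. If $A=(1+n^{-2})I-\Pi$, with $\Pi$ the cyclic shift, then one eigenvalue of $A$ has modulus of order $1/n$ and real part of order $1/n^2$. The preconditioned matrix then has condition number of order $n$.

We use instead the symmetric parts of the resolvents at all scales. Let $\norm A\le1$ and $\sym A\succeq0$, and set
\[
\sigma_j=2^{-j},\qquad Q_j=\sigma_j(A+\sigma_jI)^{-1},\qquad M_j=I-Q_j=\sigma_j^{-1}AQ_j .
\]
All these matrices commute. For $k\ge0$ define
\begin{equation}\label{Fk}
F_k=I-\sum_{j=1}^k\sigma_j\sym Q_j=\sigma_kI+\sum_{j=1}^k\sigma_j\sym M_j .
\end{equation}
Part (iii) of the next result is in the spirit of Kato's comparison between the fractional powers of an accretive operator and those of its adjoint \cite{Kato}. A sum of symmetrized Schur complements plays a related role, as a norm for the error analysis, in \cite{CKKPPRS}.

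\begin{theorem}\label{thm:precond}
Let $\norm A\le1$, $\sym A\succeq0$ and $k\ge0$.
\begin{itemize}
\item[(i)] We have $F_k\succeq\sigma_kI$ and $\frac12F_k\preceq F_{k+1}\preceq F_k$.
\item[(ii)] If $A$ is a Z-matrix with nonnegative row and column sums, then $F_k\in\D$.
\item[(iii)] If $0\le s\le\sigma_k$ and $\sym A+sI\succeq\frac12\sigma_kI$, then all the singular values of $F_k^{-1/2}(A+sI)F_k^{-1/2}$ lie in $[1/(8k+2),\,4]$.
\end{itemize}
\end{theorem}
\begin{proof}
The expression $\abs z_A=(z^TAz)^{1/2}$ is a seminorm. From $z=M_jz+Q_jz$ and $\sigma_jM_j=AQ_j$ we get
\begin{equation}\label{split}
\abs z_j^2:=\sigma_jz^TM_jz=\sigma_j\norm{M_jz}^2+\abs{Q_jz}_A^2 ,
\end{equation}
so $\abs{\cdot}_j$ is a seminorm too. Since $(Q_jz)^TM_jz\ge0$, we have $\norm{M_j}\le1$ and $\norm{Q_j}\le1$. Thus $\sym M_j$ and $\sym Q_j$ lie between $0$ and $I$. Replacing $A$ with $A^T$ does not change $\abs{\cdot}_j$, and therefore
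\begin{equation}\label{basic}
\max\left\{\sqrt{\sigma_j}\norm{M_jz},\ \sqrt{\sigma_j}\norm{M_j^Tz},\ \abs{Q_jz}_A\right\}\le\abs z_j\le\sqrt{\sigma_j}\norm z .
\end{equation}

Part (i) follows from \eqref{Fk} and from $F_k-F_{k+1}=\sigma_{k+1}\sym Q_{k+1}$. In part (ii), $Q_j$ is nonnegative with $Q_je\le e$ and $Q_j^Te\le e$, so that $\sym M_j\in\D$.

Part (iii) is immediate for $k=0$. Let $k\ge1$, and write
\[
\norm z_\ast^2=z^TF_kz=\sigma_k\norm z^2+\sum_{j=1}^k\abs z_j^2 .
\]
A direct computation gives
\[
A-\sigma_1M_1=M_1(A+\sigma_1I)M_1,\qquad \sigma_{j-1}M_{j-1}-\sigma_jM_j=\sigma_jM_{j-1}M_j .
\]
Summing these identities, we obtain
\[
A+sI=M_1(A+\sigma_1I)M_1+\sum_{j=2}^k\sigma_jM_{j-1}M_j+(\sigma_kM_k+sI).
\]
Since $\norm{A+\sigma_1I}\le3\sigma_1$, the bounds \eqref{basic} and the Cauchy--Schwarz inequality yield
\[
\abs{x^T(A+sI)y}\le3\abs x_1\abs y_1+2\sigma_k\norm x\norm y+\sum_{j=2}^k\abs x_{j-1}\abs y_j\le4\norm x_\ast\norm y_\ast .
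\]
This is the upper bound on the singular values.

For the lower bound we first show that, for $1\le i,j\le k$,
\begin{equation}\label{cross}
\abs{Q_jx}_i\le\abs x_i+3\abs x_j .
\end{equation}
If $i\ge j$, then $\abs{M_jx}_i\le\sqrt{\sigma_i}\norm{M_jx}\le\abs x_j$, and it suffices to write $Q_jx=x-M_jx$. If $i<j$, then $\sigma_i\ge2\sigma_j$, and we use the identities
\[
M_iQ_j=\frac{\sigma_j}{\sigma_i}Q_iM_j,\qquad Q_iQ_j=\frac{\sigma_iQ_j-\sigma_jQ_i}{\sigma_i-\sigma_j}.
\]
By \eqref{basic}, the first gives $\sqrt{\sigma_i}\norm{M_iQ_jx}\le\abs x_j$, and the second gives $\abs{Q_iQ_jx}_A\le2\abs x_j+\abs x_i$. By \eqref{split}, the sum of these two quantities bounds $\abs{Q_jx}_i$. This proves \eqref{cross}.

From \eqref{cross}, $\norm{Q_j}\le1$ and the triangle inequality in $\R^{k+1}$ we get $\norm{Q_jx}_\ast\le\norm x_\ast+3\sqrt k\abs x_j$. Given $x$, choose $y=x+\sum_{j=1}^kQ_jx$. Then
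\[
\norm y_\ast\le(k+1)\norm x_\ast+3\sqrt k\sum_{j=1}^k\abs x_j\le(4k+1)\norm x_\ast ,
\]
while
\[
x^T(A+sI)y=x^T(A+sI)x+\sum_{j=1}^k\left(\abs x_j^2+s\,x^TQ_jx\right)\ge\tfrac12\norm x_\ast^2 .
\]
Hence the smallest singular value is at least $1/(8k+2)$.
\end{proof}

\section{The algorithm}\label{algo}
The algorithm alternates two operations. One solves linear systems with a known preconditioner, and the other recovers the next preconditioner from products.

The first operation is the Chebyshev iteration for the normal equations. Let $K=GG^T$ be a known positive definite matrix, and let $C$ be a matrix such that the singular values of $\widehat C=G^{-1}CG^{-T}$ lie in $[1/\beta,4]$, with $\beta\ge2$. For a polynomial $q$, set
\begin{equation}\label{cheb}
X=G^{-T}q(\widehat C^T\widehat C)\,\widehat C^TG^{-1}.
\end{equation}
Then
\[
\norm{X-C^{-1}}\le\beta\norm{K^{-1}}\max_{\beta^{-2}\le\lambda\le16}\abs{1-\lambda q(\lambda)} .
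\]
Taking for $1-\lambda q(\lambda)$ a shifted and scaled Chebyshev polynomial, we obtain $\norm{X-C^{-1}}\le\eta$ with degree
\begin{equation}\label{degree}
O\left(\beta\log\left(2+\beta\norm{K^{-1}}/\eta\right)\right).
\end{equation}
The matrix $X$ is never formed. The number of products with $C$ needed for one product with $X$ is also bounded by \eqref{degree}.

The second operation, $\REC(F^\sharp,K)$, takes a symmetric matrix $F^\sharp$ accessible through products, and a known positive definite matrix $K=GG^T$. Let $\gamma=10^{-4}$, let $p$ be the smallest even integer with $p\ge\max\{4,\log_2n\}$, and let $N=p/\gamma$. Set
\[
T^\sharp=G^{-1}F^\sharp G^{-T},\qquad u_h=G^{-1}d_h,\qquad S(w)=\sum_hw_hu_hu_h^T ,
\]
and call $w$ \emph{feasible} if $w\ge0$ and $S(w)\preceq I$. Starting from $Z_0=0$, we perform the following steps for $t=0,\dots,N-1$.
\begin{enumerate}
\item Draw an $n\times m$ matrix $\Omega$ with independent Gaussian entries of mean zero and variance $1/m$, where $m$ is a sufficiently large multiple of $\log(n/\delta)$.
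\item Compute $Y_1=Z_t^{p/2-1}\Omega$ and $Y_2=Z_t^{p/2}\Omega$, and set $c_h=u_h^TY_1Y_2^Tu_h$.
\item Find a feasible $w$ for which $c^Tw$ is at least $1-\gamma$ times its maximum over the feasible set. Put $S_t=S(w)$ and $Z_{t+1}=Z_t+T^\sharp-S_t$.
\end{enumerate}
The output is
\[
\REC(F^\sharp,K)=\tfrac32\,G\overline SG^T,\qquad \overline S=\frac1N\sum_{t=0}^{N-1}S_t .
\]
The matrix $Z_t$ is the sum of $tT^\sharp$ and a known matrix, so a product with $Z_t$ costs one product with $F^\sharp$. Step 3 involves only known data. After discarding the indices with $c_h\le0$, it is a packing semidefinite program, which can be solved to a fixed relative accuracy in polynomial time \cite{ALO}.

Algorithm~\ref{alg} combines the two operations.

\begin{algorithm}[ht]
\begin{algorithmic}
\REQUIRE products with a Z-matrix $A$ such that $\norm A\le1$, $Ae\ge e/\kappa$, $A^Te\ge e/\kappa$
\STATE Set $\widetilde F_0\leftarrow I$ and $\ell\leftarrow\lceil\log_2\kappa\rceil$
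\FOR{$k=1,\dots,\ell$}
\STATE For $j=1,\dots,k$, let $X_j$ be the operator \eqref{cheb} with $C=A+\sigma_jI$, $K=\widetilde F_{j-1}$, $\beta=16j$ and $\eta=\gamma\sigma_k$
\STATE Let $F^\sharp$ be the operator $I-\sum_{j=1}^k\sigma_j^2\sym X_j$
\STATE Set $\widetilde F_k\leftarrow\REC(F^\sharp,\widetilde F_{k-1})$, run with $\delta/\ell$ in place of $\delta$
\ENDFOR
\RETURN $\widetilde F_\ell$
\end{algorithmic}
\caption{Construction of the preconditioner}\label{alg}
\end{algorithm}

\section{Analysis of the algorithm}\label{analysis}

\subsection{Recovery of a symmetric matrix}
The principle behind the next theorem, namely that a rough approximation of a matrix in $\D$ can be refined by random sketches and semidefinite programming, comes from \cite{JSS}. We give a direct proof, because we need a version with inexact products.

We use two known facts. The first is the Johnson--Lindenstrauss estimate \cite{DG}, in the form obtained by polarization. For fixed vectors $f,g$ and for $\Omega$ as above,
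\begin{equation}\label{JL}
\abs{f^T\Omega\Omega^Tg-f^Tg}\le\gamma\norm f\norm g
\end{equation}
except with probability at most $4\exp(-c_0m)$, where $c_0>0$ depends only on $\gamma$.

The second concerns the Schatten norm $\norm Z_{(p)}=(\tr Z^p)^{1/p}$ of a symmetric matrix. Ball, Carlen and Lieb \cite{BCL} proved that, for $p\ge2$,
\[
\tfrac12\norm{Z+\Delta}_{(p)}^2+\tfrac12\norm{Z-\Delta}_{(p)}^2\le\norm Z_{(p)}^2+(p-1)\norm\Delta_{(p)}^2 .
\]
Thus $\theta\mapsto\norm{Z+\theta\Delta}_{(p)}^2-(p-1)\theta^2\norm\Delta_{(p)}^2$ is concave. Comparing it with its tangent at zero gives
\begin{equation}\label{smooth}
\norm{Z+\Delta}_{(p)}^2\le\norm Z_{(p)}^2+2\norm Z_{(p)}^{2-p}\tr(Z^{p-1}\Delta)+(p-1)\norm\Delta_{(p)}^2 ,
\end{equation}
where the middle term is zero if $Z=0$.

\begin{theorem}\label{thm:rec}
Let $F\in\D$, and let $K=GG^T$ be positive definite with $\frac14K\preceq F\preceq K$. Let $F^\sharp$ be symmetric with $\norm{G^{-1}(F^\sharp-F)G^{-T}}\le\gamma$. Then $\widetilde F=\REC(F^\sharp,K)$ belongs to $\D$ and is computed from $O(\log^3(n/\delta))$ products with $F^\sharp$. With probability at least $1-\delta$ it satisfies $F\preceq\widetilde F\preceq2F$.
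\end{theorem}
\begin{proof}
By construction $\widetilde F\in\D$, and the number of products is at most $Nmp/2$. The matrix $T=G^{-1}FG^{-T}$ equals $S(w^\ast)$ for some feasible $w^\ast$. Moreover $T\succeq\frac14I$ and $\norm{T^\sharp-T}\le\gamma$.

Each $\Omega$ is independent of the current $Z_t$. By \eqref{JL} and a union bound, with probability at least $1-\delta$ we have, for all $t$ and $h$,
\[
\abs{c_h-u_h^TZ_t^{p-1}u_h}\le\gamma\norm{Z_t^{p/2-1}u_h}\norm{Z_t^{p/2}u_h}.
\]
Assume this, and put $z_t=\norm{Z_t}_{(p)}$. Since $n^{1/p}\le2$, H\"older's inequality gives $\tr Z_t^{p-2}\le4z_t^{p-2}$, and also $\abs{\tr(Z_t^{p-1}E)}\le2z_t^{p-1}\norm E$ for every matrix $E$. For a feasible $w$, the Cauchy--Schwarz inequality and $0\preceq S(w)\preceq I$ give
\begin{align*}
\abs{c^Tw-\tr(Z_t^{p-1}S(w))}&\le\gamma\left(\tr(Z_t^{p-2}S(w))\,\tr(Z_t^pS(w))\right)^{1/2}\\
&\le2\gamma z_t^{p-1}.
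\end{align*}
In particular, the maximum of $c^Tw$ lies in $[0,3z_t^{p-1}]$, and Step 3 misses it by at most $3\gamma z_t^{p-1}$. Comparing the chosen $w$ with $w^\ast$, we get $\tr(Z_t^{p-1}(T-S_t))\le7\gamma z_t^{p-1}$. Therefore
\[
\tr\left(Z_t^{p-1}(T^\sharp-S_t)\right)\le9\gamma z_t^{p-1}.
\]

Furthermore $\norm{T^\sharp-S_t}_{(p)}\le2(1+\gamma)\le3$, so that $z_t\le3t$. Now \eqref{smooth} yields
\[
z_{t+1}^2\le z_t^2+54\gamma t+9p ,
\]
whence $z_N^2\le27\gamma N^2+9pN=36\gamma N^2$. Since $Z_N=N(T^\sharp-\overline S)$, we obtain
\[
\norm{T-\overline S}\le\gamma+6\sqrt\gamma<\tfrac1{12}.
\]
Together with $T\succeq\frac14I$, this gives $\frac23T\preceq\overline S\preceq\frac43T$, which is the claim.
\end{proof}

\subsection{Matrices with positive row and column sums}
\begin{theorem}\label{thm:dd}
Let $A$ be a Z-matrix with $\norm A\le1$, $Ae\ge e/\kappa$ and $A^Te\ge e/\kappa$. Algorithm~\ref{alg} uses $O(\log^7(n\kappa/\delta))$ products with $A$. With probability at least $1-\delta$, its output $K$ satisfies $\norm{K^{-1}}\le2\kappa$, and the singular values of $K^{-1/2}AK^{-1/2}$ lie in $[1/(16\ell+4),\,4]$.
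\end{theorem}
\begin{proof}
We have $\sym A-I/\kappa\in\D$, so $\sym A\succeq I/\kappa\succeq\sigma_\ell I$. We prove by induction that, unless one of the calls to $\REC$ fails,
\begin{equation}\label{inv}
F_k\preceq\widetilde F_k\preceq2F_k .
\end{equation}
This holds for $k=0$. Assume it for all indices smaller than $k$, and let $1\le j\le k$. Apply Theorem~\ref{thm:precond}(iii) with index $j-1$ and $s=\sigma_j$. Replacing $F_{j-1}$ with $\widetilde F_{j-1}$ preserves the upper bound on the singular values and at most halves the lower one. Hence $\beta=16j$ is a valid choice, and $\norm{X_j-(A+\sigma_jI)^{-1}}\le\gamma\sigma_k$.

It follows that $\norm{F^\sharp-F_k}\le\gamma\sigma_k$. By Theorem~\ref{thm:precond}(i) and (ii),
\[
F_k\in\D,\qquad \tfrac14\widetilde F_{k-1}\preceq F_k\preceq\widetilde F_{k-1},\qquad \widetilde F_{k-1}\succeq\sigma_kI .
\]
So Theorem~\ref{thm:rec} applies, and \eqref{inv} holds for the index $k$ except with probability $\delta/\ell$. The assertions on $K=\widetilde F_\ell$ follow from \eqref{inv} and Theorem~\ref{thm:precond}, now with $s=0$.

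By \eqref{degree}, a product with $X_j$ costs $O(\ell^2)$ products with $A$, so a product with $F^\sharp$ costs $O(\ell^3)$. The total is $O(\ell^4\log^3(n\ell/\delta))$.
\end{proof}

\subsection{General M-matrices}
Every nonsingular M-matrix acquires positive row and column sums under a suitable diagonal scaling, but finding the scaling is itself a linear problem. As in \cite{CKPPSV,AJSS}, we break this circle by decreasing a shift gradually.

\begin{theorem}\label{thm:mmatrix}
Let $A$ be a nonsingular M-matrix with $\norm A\le1$ and $\norm{A^{-1}}\le\kappa$, where $\kappa$ is given, and let $L=\log(n\kappa/\delta)$. There is a randomized preprocessing that uses $O(L^8)$ products with $A$, after which the following holds with probability at least $1-\delta$. For every $f\in\R^n$ and every $\eps$, a vector $x$ with
\[
\norm{x-A^{-1}f}\le\eps\norm f
\]
is computed from $O(L(L+\log(1/\eps)))$ further products.
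\end{theorem}
\begin{proof}
Let $\nu=\sqrt n\,\kappa$ and $v=A^{-1}e$. The diagonal entries of $A$ are at most one, so $e\le v\le\nu e$. Set $\tau_0=2$. If $\tau_j>1/(2\nu)$, let $\tau_{j+1}=\tau_j/2$; otherwise let $\tau_{j+1}=0$ and end the sequence. The $O(L)$ matrices $A_j=A+\tau_jI$ satisfy $\norm{A_j}\le3$ and $0\le A_j^{-1}\le A^{-1}$.

Call $A_j$ \emph{solved} if, for every $\eta\le1/2$, we can perform products with a matrix $X$ such that $\norm{X-A_j^{-1}}\le\eta$, each at the cost of $O(L(L+\log(1/\eta)))$ products with $A$. The matrix $A_0=2I+A$ is solved by its Neumann series. We show how to pass from $A_j$ to $A_{j+1}$.

The nonnegative matrix $W=(\tau_j-\tau_{j+1})A_j^{-1}$ satisfies $Wv\le v/2$. For a halving step this follows from $A_jv\ge\tau_jv$. For the last step it follows from $A_j^{-1}v\le\nu A^{-1}e=\nu v$. Hence $W$ has norm at most $1/2$ with respect to $\norm{\cdot}_v$, and
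\[
A_{j+1}^{-1}=\sum_{i\ge0}W^iA_j^{-1}.
\]
The operator norms induced by $\norm{\cdot}_v$ and $\norm{\cdot}$ differ by a factor of at most $\sqrt n\,\nu$. Replace $A_j^{-1}$ with $X$ everywhere in the series, taking for $\eta$ a sufficiently large fixed power of $1/(n\kappa)$. The perturbed $W$ has weighted norm at most $3/4$. Truncating after $O(L)$ terms therefore gives a matrix $X'$ with $\norm{X'-A_{j+1}^{-1}}\le1/(6\sqrt n)$.

With $O(L^3)$ products we compute $r=X'e$ and $l=(X')^Te$. The entries of $A_{j+1}r$ and $A_{j+1}^Tl$ lie in $[1/2,3/2]$, and consequently those of $r$ and $l$ lie in $[1/6,3\nu/2]$. Thus
\[
C=\frac1{7\nu^2}\diag(l)\,A_{j+1}\diag(r)
\]
is a Z-matrix with $\norm C\le1$, whose row and column sums are at least $1/(84\nu^2)$. A product with $C$ costs one product with $A$. Theorem~\ref{thm:dd} provides a preconditioner for $C$ from $O(L^7)$ products. By \eqref{cheb}, \eqref{degree} and
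\[
A_{j+1}^{-1}=\frac1{7\nu^2}\diag(r)\,C^{-1}\diag(l),
\]
the matrix $A_{j+1}$ is now solved.

We divide the failure probability equally among the $O(L)$ stages. The last matrix of the sequence is $A$, and the theorem follows.
\end{proof}

\section{Perron vectors and survival probabilities}\label{appl}

\subsection{The Perron vector}
The next result applies in particular to each step of the iteration of \cite{MP} in which the matrix $H_y=b(\cdot,e)+b(e-y,\cdot)$ has $0\le y\le e$. In that case $H_y\ge0$ and $\norm{H_y}_\infty\le2$, and a product with $H_y$ costs two evaluations.

\begin{theorem}\label{thm:perron}
Let $H\ge0$ be an $n\times n$ matrix with $\norm H_\infty\le1$. From $O(\log^9(n/(\eps\delta)))$ products with $H$ one can compute, with probability at least $1-\delta$, a number $s$ and a vector $u>0$ such that
\[
(H+E)u=su\qquad\text{for some }E\ge0\text{ with }\norm E_\infty\le\eps .
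\]
\end{theorem}
\begin{proof}
Let $\eta=\eps/6$. Put $g(s)=\norm{(sI-H)^{-1}}_\infty$ if $s>\rho(H)$, and $g(s)=\infty$ otherwise. To test a value $s\in(0,2]$, we try to solve $(sI-H)u=e$ with residual at most $1/2$. We do so by applying Theorem~\ref{thm:mmatrix} to $(sI-H)/(3\sqrt n)$ with $\kappa=3n/\eta$. We accept $s$ if the computation ends within its budget and returns $u>0$ with
\[
\tfrac12e\le(sI-H)u\le\tfrac32e .
\]
One more product checks this condition. An accepted value satisfies $s>\rho(H)$. We make $O(\log(1/\eta))$ tests, and divide the failure probability among them. Then, with probability at least $1-\delta$, every tested value with $g(s)\le1/\eta$ is accepted.

We have $g(0)=\infty$ and $g(2)\le1$. Bisection thus yields an accepted $s$ and a value $s'\in[s-\eta,s)$ with $g(s')>1/\eta$. If $g(s)\le1/(2\eta)$, then $\sum_{i\ge0}(s-s')^i(sI-H)^{-i-1}$ would be a nonnegative inverse of $s'I-H$ of norm at most $1/\eta$, which is impossible. Hence $\norm u_\infty\ge g(s)/2>1/(4\eta)$.

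Choose $j$ with $u_j=\norm u_\infty$, and set $E=(su-Hu)e_j^T/u_j$. Then $E\ge0$, $(H+E)u=su$ and $\norm E_\infty\le6\eta$.
\end{proof}

If $H$ has a positive eigenvector $v$, then $0\le s-\rho(H)\le\eps\max_iv_i/\min_iv_i$, as one sees by applying $H+E$ to $v$. The ratio between the entries of $v$ thus enters the cost of an accurate Perron value only through its logarithm.

\subsection{The nonlinear equation}
To obtain a global result we use Newton's method as the outer iteration. The degree of the equation plays no role, so we treat general polynomial maps. The halving estimate in the proof is from \cite{EKL}, and the downward rounding is from \cite{ESY}.

\begin{theorem}\label{thm:newton}
Let $P:\R^n\to\R^n$ be a polynomial map with nonnegative coefficients, whose minimal nonnegative fixed point $x^\ast$ exists and satisfies $x^\ast\le e$. Suppose that $J=I-P'(x^\ast)$ is a nonsingular M-matrix, and that $\norm{P'(x^\ast)}_\infty$ and $\norm{J^{-1}}_\infty$ are at most a given $\kappa$. Then $O(\log^9(n\kappa/(\eps\delta)))$ requests for vectors $P(x)$, $P'(x)z$ and $P'(x)^Tz$ suffice to compute, with probability at least $1-\delta$, a vector $x$ with $0\le x^\ast-x\le\eps e$.
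\end{theorem}
\begin{proof}
Let $v=J^{-1}e$, so that $e\le v\le\kappa e$. Let $0\le x\le x^\ast$ and $h=x^\ast-x$. The matrix $A=I-P'(x)\ge J$ is a nonsingular M-matrix with $\norm A_\infty\le1+\kappa$ and $\norm{A^{-1}}_\infty\le\kappa$. The Newton iterate $\widehat x=x+A^{-1}(P(x)-x)$ satisfies
\[
A(x^\ast-\widehat x)=\int_0^1\left(P'(x+th)-P'(x)\right)h\,dt .
\]
The entries of $P'(x+th)$ are nondecreasing and convex in $t$. Hence the right-hand side is nonnegative, and it is at most
\[
\tfrac12(A-J)h\le\tfrac12\norm h_v(A-J)v\le\tfrac12\norm h_vAv .
\]
It follows that $0\le x^\ast-\widehat x\le\frac12\norm h_vv$.

Let $\eta=\eps/(8\kappa)$. Since $\norm{P(x)-x}_\infty\le1$, Theorem~\ref{thm:mmatrix}, applied to $A/(\sqrt n(1+\kappa))$, gives a vector $\widetilde x$ with $\norm{\widetilde x-\widehat x}_\infty\le\eta$. We take $x^+=\max\{\widetilde x-\eta e,0\}$, componentwise, as the next iterate. Then $0\le x^+\le x^\ast$ and
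\[
\norm{x^\ast-x^+}_v\le\tfrac12\norm{x^\ast-x}_v+2\eta .
\]
Starting from $x=0$, after $k=\lceil\log_2(2\kappa/\eps)\rceil$ steps we have $\norm{x^\ast-x}_\infty\le\kappa(2^{-k}+4\eta)\le\eps$. Each step is run with failure probability $\delta/k$, and uses $O(\log^8(n\kappa/(\eps\delta)))$ requests.
\end{proof}

For an MBT, the optimistic equation supplies the required bound on the Jacobian.

\begin{theorem}\label{thm:mbt}
Consider an MBT with $n$ types. Each of the following computations can be done with probability of failure at most $\delta$.
\begin{itemize}
\item[(i)] Given $\mu>0$ such that $y^\ast\ge\mu e$, one finds $y$ with $y^\ast\le y\le(1+\eps)y^\ast$ from $O(\log^9(n/(\mu\eps\delta)))$ evaluations of $b$.
\item[(ii)] Without any assumption on $y^\ast$, one finds the minimal nonnegative solution of the perturbed equation $x=(1-\eps)(a+b(x,x))$, with error at most $\eps$ in each entry, from $O(\log^9(n/(\eps\delta)))$ evaluations of $b$.
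\end{itemize}
\end{theorem}
\begin{proof}
One evaluation gives $a=e-b(e,e)$. Each request in Theorem~\ref{thm:newton} then costs at most two evaluations. In both cases $\norm{P'(x)}_\infty\le2$ for $0\le x\le e$.

In case (i), equation \eqref{opt} gives $Jy^\ast=b(y^\ast,y^\ast)$, and
\[
b(y^\ast,y^\ast)\ge\frac\mu2\left(b(e,y^\ast)+b(y^\ast,e)\right)\ge\frac\mu2y^\ast\ge\frac{\mu^2}2e .
\]
So $J$ is a nonsingular M-matrix with $\norm{J^{-1}}_\infty\le2/\mu^2$. Apply Theorem~\ref{thm:newton} with accuracy $\eps\mu$, and return $y=e-x$.

In case (ii), the minimal solution $x_\eps$ is at most $(1-\eps)e$. The vector $y=e-x_\eps>0$ and the matrix $J$ of the perturbed equation satisfy $Jy=\eps e+(1-\eps)b(y,y)\ge\eps e$. Hence Theorem~\ref{thm:newton} applies with $\kappa=1/\eps$.
\end{proof}

\section{Lower bounds}\label{lower}
We first compare Theorem~\ref{thm:mbt} with the usual matrix-free methods. Call an algorithm a \emph{span method} if its output, and all the arguments of its evaluations, are linear combinations of $e$, $a$ and the results of earlier evaluations. The basic fixed-point iteration is a span method. So are Newton's method and the Perron iteration, when their inner problems are treated by power or unpreconditioned Krylov iterations started from vectors in this span.

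\begin{theorem}\label{thm:span}
For every $n$ divisible by $4$ there is an MBT with $n$ types, with $R$ irreducible and $y^\ast\ge e/(3n)$, on which every span method with fewer than $n/4$ evaluations has relative error at least $1/25$ in some entry of $y^\ast$.
\end{theorem}
\begin{proof}
Take indices modulo $n$, and let $b(u,v)_i=p_iu_{i+1}v_{i+1}$, where $p_n=1$ and $p_i=1/2$ otherwise. Then $R$ is irreducible and $\rho(R)=2^{1/n}$, so $y=y^\ast$ is positive by \eqref{mu}. Equation \eqref{opt} gives
\[
\frac1{y_i}-\frac1{y_{i+1}}=\frac1{2-y_{i+1}}\in[\tfrac12,1]\quad(1\le i<n),\qquad
\frac1{y_1}-\frac1{y_n}=\frac{1-y_1}{y_1(2-y_1)} .
\]
By the first relation, $y_1$ is the smallest entry and $y_1\le1/2$. The second then gives $1/(3y_1)\le n-1$, so that $y\ge e/(3n)$. Moreover $1/y_{n/4}-1/y_{3n/4}\ge n/4$, and hence $y_{3n/4}\ge\frac{13}{12}y_{n/4}$.

By induction, every vector available after $m$ evaluations is constant on the indices whose cyclic distance from $n$ exceeds $m$. If $m<n/4$, the output has equal entries in positions $n/4$ and $3n/4$. Its relative error $\eps$ must then satisfy $(1+\eps)/(1-\eps)\ge13/12$.
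\end{proof}

On this family Theorem~\ref{thm:mbt} needs $O(\log^9n)$ evaluations for fixed $\eps$ and $\delta$. Our second bound holds for all algorithms. It shows that, in terms of $\Lambda=\log(n\kappa/\eps)$, the worst-case number of products for an M-matrix system lies between constant multiples of $\Lambda/\log\Lambda$ and $\Lambda^8$.

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large. Suppose that a randomized algorithm, for every M-matrix $A$ with $\norm A\le2$ and $\norm{A^{-1}}\le2$, returns $A^{-1}e_1$ with error at most $n^{-7n}$, with probability at least $1/2$. Then it uses more than $n/2-1$ products in the worst case.
\end{theorem}
\begin{proof}
Let $A=I-ee^T/(4n)-n^{-3}\Gamma$, where $\Gamma$ has independent standard Gaussian entries, and let $x=A^{-1}e_1$. Except with probability $O(n^{-2})$, all the entries of $\Gamma$ are at most $n$ in modulus. On this event $I-A\ge0$ and $\norm{I-A}\le1/2$, so $A$ is a valid input and $\norm x\ge2/3$.

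Fix the random choices of the algorithm. Answer each request $z$ with both $Az$ and $A^Tz$, and regard the output as a last request. Let $V_q$ be the span of the first $q$ requests, enlarged if necessary so that the spaces are nested and $\dim V_q=q$. Put $\Delta_q=\dist(x,V_q)$. We claim that
\begin{equation}\label{step}
\mathbb P\left[\Delta_{q+1}<n^{-13}\Delta_q\right]=O(n^{-2})\qquad\text{if }q+1\le n/2 .
\end{equation}
Given the claim, with probability $1-O(1/n)$ we have $\Delta_q\ge\frac23n^{-13q}>n^{-7n}$ for all $q\le n/2$, which proves the theorem.

The first $q$ answers determine $V_{q+1}$. Conditionally on them, the compression of $\Gamma$ to $V_q^\perp$ is a standard Gaussian matrix; this follows by induction from rotational invariance, as in \cite{SER,BHSW}. Draw independently uniform unit vectors $u,w\in V_q^\perp$ and a uniform $t\in[0,n^{-2}]$. The matrix $\Gamma'=\Gamma+tuw^T$ produces the same first $q$ answers, and its law is within $n^{-2}$ of that of $\Gamma$ in total variation. So it suffices to prove \eqref{step} for the corresponding primed quantities.

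We work on the event of the first paragraph. The Sherman--Morrison formula gives
\[
x'=x+\varphi(t)(w^Tx)A^{-1}u,\qquad \varphi(t)=\frac{n^{-3}t}{1-n^{-3}t\,w^TA^{-1}u},
\]
where $\abs\varphi\le1/2$ and $d\varphi/dt\ge n^{-3}/2$. Since $\abs{w^Tx}\le\Delta_q$, we get $\Delta_q'\le2\Delta_q$.

By a dimension count, $A^{-1}V_q^\perp$ meets $V_{q+1}^\perp$ nontrivially. Hence the map that sends $u\in V_q^\perp$ to the projection of $A^{-1}u$ on $V_{q+1}^\perp$ has norm at least $2/3$. A given component of a uniform unit vector, in dimension at most $n$, has modulus below $n^{-3}$ with probability $O(n^{-5/2})$. Thus, except with this probability,
\[
\abs{w^Tx}\ge n^{-3}\Delta_q,\qquad \dist(A^{-1}u,V_{q+1})\ge\tfrac23n^{-3}.
\]
As $t$ increases, the projection of $x'$ on $V_{q+1}^\perp$ then moves monotonically along a line, with speed at least $n^{-9}\Delta_q/3$. The values of $t$ for which $\Delta'_{q+1}<2n^{-13}\Delta_q$ form a set of length at most $12n^{-4}$, which has probability $O(n^{-2})$. This proves \eqref{step}.
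\end{proof}

\section{Conclusions and open issues}\label{conclude}
When cost is measured in products with a matrix and its transpose, dimension and conditioning affect the solution of an M-matrix system only polylogarithmically. The same is true of the number of types and the smallest survival probability of an MBT. The reason is that a scaled M-matrix always has a good preconditioner in the cone $\D$, and this preconditioner can be built one scale at a time.

The results are asymptotic. The constants and exponents are large, and we have made neither numerical experiments nor a rounding error analysis. When $b$ is an explicit dense array, one evaluation already costs as much as a Newton step, and nothing is gained. The bounds concern problems in which $b$ is available only through a procedure.

One open issue is the true exponent, which for linear systems lies between $1$ and $8$. Reusing the preconditioners across shifts and across Newton steps may lower our bounds. We also do not know how much dependence on $\kappa$ is necessary when $\eps$ is fixed.

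Another is the role of the transposes. They cannot be avoided for left Perron vectors, since for a stochastic matrix $H=ew^T$ each vector $Hz$ reveals a single number. For right Perron vectors and for survival probabilities, we do not know whether polylogarithmically many requests for $Hz$, or for $b(u,v)$, are enough.

\begin{thebibliography}{99}
\bibitem{AJSS} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford. Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In \emph{Proc. SODA}, 2019. arXiv:1810.02348.

\bibitem{ALO} Z.~Allen-Zhu, Y.~T. Lee, and L.~Orecchia. Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In \emph{Proc. SODA}, 2016.

\bibitem{BCL} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

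\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, 22:317--330, 1983.

\bibitem{BKT} N.~G. Bean, N.~Kontoleon, and P.~G. Taylor. Markovian trees: properties and algorithms. \emph{Ann. Oper. Res.}, 160:31--50, 2008.

\bibitem{BMP} D.~A. Bini, B.~Meini, and F.~Poloni. On the solution of a quadratic vector equation arising in Markovian Binary Trees. \emph{Numer. Linear Algebra Appl.}, 18, 2011. arXiv:1011.1233.

\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{Proc. COLT}, 2020.

\bibitem{CKKPPRS} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{Proc. FOCS}, 2018.

\bibitem{CKPPSV} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~Sidford, and A.~Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In \emph{Proc. FOCS}, 2016.

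\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22:60--65, 2003.

\bibitem{EKL} J.~Esparza, S.~Kiefer, and M.~Luttenberger. Computing the least fixed point of positive polynomial systems. \emph{SIAM J. Comput.}, 39, 2010. arXiv:1001.0340.

\bibitem{ESY} K.~Etessami, A.~Stewart, and M.~Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In \emph{Proc. STOC}, 2012. arXiv:1201.2374.

\bibitem{HLR08} S.~Hautphenne, G.~Latouche, and M.-A. Remiche. Newton's iteration for the extinction probability of a Markovian binary tree. \emph{Linear Algebra Appl.}, 428:2791--2804, 2008.

\bibitem{HLR11} S.~Hautphenne, G.~Latouche, and M.-A. Remiche. Algorithmic approach to the extinction probability of branching processes. \emph{Methodol. Comput. Appl. Probab.}, 13, 2011.

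\bibitem{JLMSST} A.~Jambulapati, J.~Li, C.~Musco, K.~Shiragur, A.~Sidford, and K.~Tian. Structured semidefinite programming for recovering structured preconditioners. In \emph{Proc. NeurIPS}, 2023.

\bibitem{JSS} A.~Jambulapati, K.~Shiragur, and A.~Sidford. Efficient structured matrix recovery and nearly-linear time algorithms for solving inverse symmetric M-matrices. arXiv:1812.06295, 2018.

\bibitem{Kato} T.~Kato. Fractional powers of dissipative operators. \emph{J. Math. Soc. Japan}, 13:246--274, 1961.

\bibitem{MP} B.~Meini and F.~Poloni. A Perron iteration for the solution of a quadratic vector equation arising in Markovian Binary Trees. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011. arXiv:1006.0577.

\bibitem{SER} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proc. STOC}, 2018.
\end{thebibliography}
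\end{document}
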